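\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\gap}{gap}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short convergence proof for variance reduced smoothed descent--ascent
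under the extended Kurdyka--\L{}ojasiewicz property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Khan and Xu (2026) on smooth constrained stochastic
minimax problems that are weakly convex in the primal variable and have the extended
Kurdyka--\L{}ojasiewicz (K\L{}) property, with exponent $\theta\in[0,1]$, in the dual
variable. It states that smoothed gradient descent--ascent with SPIDER estimators finds
an $\eps$-game stationary point using $\cO(\sqrt N\eps^{-\max\{4\theta,2\}})$ samples for
a sum of $N$ terms, and $\cO(\eps^{-\max\{6\theta,3\}})$ samples online. We give a short
self-contained proof for the same algorithm and assumptions, with explicit constants.
The idea is to measure every error, and to apply the K\L{} inequality, at the iterate
that the algorithm has just computed. This removes the virtual iterates and the chain of
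error bounds used before. We also show that the dependence on the smoothness constants
displayed in the original statement is false for the displayed dual step size, and we
correct it.
\end{abstract}

\section{Introduction}
Adversarial training and distributionally robust learning lead to problems of the form
\begin{equation}\tag{P}\label{P}
\min_{x\in\cX}\max_{y\in\cY}\;F(x,y):=\EE_{\xi\sim\mathbb P}[f(x,y;\xi)],
\end{equation}
with $\cX\subseteq\mathbb R^{d_x}$ and $\cY\subseteq\mathbb R^{d_y}$ nonempty, closed and
convex. The objective is smooth, but need not be convex in $x$ or concave in $y$. We speak
of the \emph{finite-sum} setting when $\mathbb P$ is uniform on $N$ given samples, and of
the \emph{online} setting when we can only draw from $\mathbb P$.
\citet[Theorem~2.4]{KX} bound the complexity of a variance reduced method for \eqref{P} in
both settings under a K\L{} condition in $y$. Our purpose is to simplify the proof of that
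theorem.

\subsection{Related Works}
Smoothed gradient descent--ascent and its Lyapunov function are due to \citet{ZXSL}, for
objectives concave in $y$. \citet{YOLH} treated unconstrained problems under the
Polyak--\L{}ojasiewicz condition. \citet{LZS} introduced the max--min form of the Lyapunov
function used here and handled K\L{} exponents $\theta<1$ through a primal and a dual error
bound. Doubly smoothed variants appear in \citet{ZZSBL,ZSL}. In the concave case,
\citet{JZZS} added variance reduction, and \citet{LNPZ} gave a streamlined deterministic
analysis with matching hard instances.

The only earlier proof known to us that covers constraints, sampling and all
$\theta\in[0,1]$ is that of \citet{KX}. It has seventeen lemmas, four of which are taken
from \citet{LZS} without proof. Both papers apply the K\L{} inequality at a \emph{virtual}
point, built from exact minimization in $x$ and an exact ascent step in $y$. Much of their
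work goes into carrying estimates between that point and the true iterate.
Table~\ref{tab} shows what becomes of these steps here.

\begin{table}[t]
\centering\small
\caption{Steps in the proof of \citet{KX}, with their lemma numbers.}\label{tab}
\medskip
\begin{tabular}{ll}
\toprule
\textbf{Earlier proof} & \textbf{This paper}\\
\midrule
Lipschitz solution map, smooth dual function (A.2, A.3) & not needed\\
Primal error bound via a virtual projected step (A.4, A.5) & strong convexity\\
Dual error bound (A.6, A.7, A.13) & K\L{} inequality at the iterate\\
Virtual versus true dual iterate (A.11, A.14) & not needed\\
From step lengths to stationarity (A.17, A.18) & residuals are the descent terms\\
Estimator error and descent (A.1, A.8--A.10, A.12, A.15) & kept, in shorter form\\
\bottomrule
\end{tabular}
\end{table}

Several of our tools have precedents. The estimator bound is the usual one for SARAH and
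SPIDER \citep{SARAH,SPIDER}. Reading an explicit step as an inexact implicit step is the
viewpoint of \citet{MOP}. \citet{ZZXD} use it, with normal-cone residuals at the new
point, to analyze an extragradient method for objectives concave in $y$. Bounding a Moreau
envelope by reusing the old minimizer is the argument of \citet{DD}. Paying for that step
with a gap in function values occurs, in the concave case, in \citet{LJJ} and
\citet{SAPD}. \citet{LZS} also bound a distance between minimizers by such a gap, at their
virtual point.

\subsection{Contributions}
First, we show that the proximal part of the Lyapunov function decreases up to the duality
gap \emph{at the true iterate} (Lemma~\ref{lem:p}). This takes a few lines and needs
neither concavity nor a minimax theorem. Since the K\L{} inequality bounds the dual part
of that gap directly, no dual error bound is required.

Second, we obtain one explicit guarantee for a whole range of parameters
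(Theorem~\ref{thm}). The theorem of Khan and Xu follows by checking that their parameters
lie in this range (Corollary~\ref{cor}).

Third, we correct the original statement in one respect. Its rates in $\eps$ and $N$ all
hold, but its closed-form dependence on the smoothness constants fails for the displayed
dual step size. Remark~\ref{rem:compare} says exactly what changes, and
Appendix~\ref{app:ex} gives the counterexamples.

\subsection{Notations and Definitions}
We write $\|\cdot\|$ for the Euclidean norm, and $\cN_{\mathcal S}$ and
$\proj_{\mathcal S}$ for the normal cone of and the projection onto a closed convex set
$\mathcal S$. For a parameter $r>0$, put
\begin{gather*}
F_r(x,y,z)=F(x,y)+\tfrac r2\|x-z\|^2,\qquad
d_r(y,z)=\min_{x\in\cX}F_r(x,y,z),\qquad
p_r(z)=\max_{y\in\cY}d_r(y,z),\\
x_r(y,z)=\arg\min_{x\in\cX}F_r(x,y,z),\qquad
\gap(x,y)=\max_{\bar y\in\cY}F(x,\bar y)-F(x,y).
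\end{gather*}
The two stationarity measures are
\[
R_x(x,y)=\dist\big(0,\nabla_xF(x,y)+\cN_\cX(x)\big),\qquad
R_y(x,y)=\dist\big(0,-\nabla_yF(x,y)+\cN_\cY(y)\big).
\]

\begin{definition}
A random pair $(x,y)\in\cX\times\cY$ is \emph{$\eps$-game stationary ($\eps$-GS) in
expectation} if $\EE R_x(x,y)^2\le\eps^2$ and $\EE R_y(x,y)^2\le\eps^2$.
\end{definition}

\section{Constrained Smooth Minimax Problems}
The hypotheses are those of \citet{KX}.

\begin{assumption}\label{as:smooth}
For all $x,\bar x\in\cX$ and $y,\bar y\in\cY$:
\begin{enumerate}
\item[i.] $\cY$ is compact, of diameter $D_\cY$.
\item[ii.] $\EE|f(x,y;\xi)-f(\bar x,\bar y;\xi)|\le\ell(\|x-\bar x\|+\|y-\bar y\|)$.
\item[iii.] The sample gradients are Lipschitz in mean square:
\begin{align*}
\EE\|\nabla_xf(x,y;\xi)-\nabla_xf(\bar x,y;\xi)\|^2&\le L_x^2\|x-\bar x\|^2,\\
\EE\|\nabla_xf(x,y;\xi)-\nabla_xf(x,\bar y;\xi)\|^2&\le L_y^2\|y-\bar y\|^2,\\
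\EE\|\nabla_yf(x,y;\xi)-\nabla_yf(\bar x,\bar y;\xi)\|^2
&\le L_y^2(\|x-\bar x\|^2+\|y-\bar y\|^2).
\end{align*}
\item[iv.] $F(\cdot,y)+\frac\rho2\|\cdot\|^2$ is convex on $\cX$.
\item[v.] $\nabla f(x,y;\xi)$ has mean $\nabla F(x,y)$, and its $x$- and $y$-blocks have
variances at most $\sigma_x^2$ and $\sigma_y^2$.
\item[vi.] $\max_{y\in\cY}\inf_{x\in\cX}F(x,y)\ge\underline F>-\infty$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Extended K\L{} property]\label{as:KL}
There are $\mu>0$ and $\theta\in[0,1]$ such that $R_y(x,y)\ge\mu\gap(x,y)^\theta$ at every
$(x,y)\in\cX\times\cY$ with $\gap(x,y)>0$.
\end{assumption}

\begin{remark}
By Jensen's inequality, (ii) and (iii) also hold with $F$ in place of $f$. In particular,
$\gap\le\ell D_\cY$.
\end{remark}

\subsection{Algorithm}
We write Algorithm~1 of \citet{KX} with a single index. Given
$(x_0,y_0,z_0)\in\cX\times\cY\times\mathbb R^{d_x}$, positive integers $K,T,M,B$ and
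parameters $r,\alpha_x,\alpha_y,\beta>0$, it computes, for $t=0,\dots,KT-1$,
\begin{equation}\label{alg}
\begin{aligned}
x_{t+1}&=\proj_\cX\big(x_t-\alpha_x[G_{x,t}+r(x_t-z_t)]\big),\\
y_{t+1}&=\proj_\cY(y_t+\alpha_yG_{y,t}),\\
z_{t+1}&=z_t+\beta(x_{t+1}-z_t).
\end{aligned}
\end{equation}
If $T$ divides $t$, the estimator $G_t=(G_{x,t},G_{y,t})$ is the average of
$\nabla f(x_t,y_t;\xi)$ over $B$ fresh independent samples (online), or over all $B=N$
samples (finite sum). Otherwise $M$ fresh independent samples are drawn, and
\[
G_t=G_{t-1}+\frac1M\sum_{i=1}^M
\big[\nabla f(x_t,y_t;\xi_{t,i})-\nabla f(x_{t-1},y_{t-1};\xi_{t,i})\big].
\]
The output $(\tilde x,\tilde y)$ is $(x_t,y_t)$ for an independent uniform index
$t\in\{1,\dots,KT\}$.

\subsection{Roadmap of Convergence Analysis}
We keep the Lyapunov function of \citet{ZXSL} and \citet{LZS},
\[
\Phi_r(x,y,z)=F_r(x,y,z)-2d_r(y,z)+2p_r(z).
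\]
Since $d_r\le F_r$, $d_r\le p_r$ and $F\le F_r$, we have $\Phi_r\ge p_r\ge\underline F$.
Let $\Delta\Phi=\Phi_r(x_0,y_0,z_0)-\underline F$.

The two projections in \eqref{alg} supply normal vectors at the new iterate, and hence a
primal residual $v$ and a dual residual $w$ there. Expanding a square makes $\|v\|^2$ and
$\|w\|^2$ appear as descent terms (Lemma~\ref{lem:res}). We bound the changes of $p_r$ and
of $d_r$ by inserting the minimizer of one problem into the other
(Lemmas~\ref{lem:p} and~\ref{lem:d}). The residuals then do all the remaining work.
Through strong convexity, $v$ controls the primal errors. Through the K\L{} inequality,
$w$ controls $\gap$. Together with $x_{t+1}-z_t$, they certify stationarity.

\subsection{Complexity Results for Smooth Problems}
The K\L{} parameters enter only through the number
\[
\Gamma=\begin{cases}
\mu^{-2}(\ell D_\cY)^{1-2\theta},&\theta\in[0,\frac12],\\[2pt]
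\mu^{-2}(256\,r/\eps^2)^{2\theta-1},&\theta\in(\frac12,1].
\end{cases}
\]

\begin{theorem}[Iteration and sample complexity]\label{thm}
Let Assumptions~\ref{as:smooth} and~\ref{as:KL} hold, let $\eps>0$, and take
$T=M=\lceil\sqrt{B/2}\,\rceil$. Suppose that
\begin{equation}\label{steps}
r\ge2\rho,\qquad \alpha_x\le\frac1{12(r+L_x)},\qquad
\alpha_x\le\alpha_y\le\frac1{40L_y},\qquad
\max\{\alpha_yL_y^2,\,r\beta\}\le\frac{r^2\alpha_x}{400},
\end{equation}
that $200\beta\Gamma\le\alpha_y$, and that
\begin{equation}\label{budget}
KT\ge\frac{64\,r\,\Delta\Phi}{\beta\eps^2},\qquad
B=N\ \text{ (finite sum)},\qquad
B\ge\frac{64\,r(\alpha_x\sigma_x^2+\alpha_y\sigma_y^2)}{\beta\eps^2}\ \text{ (online)}.
\end{equation}
Then the output of \eqref{alg} is $\eps$-GS in expectation and satisfies
$\EE\|\nabla_zd_r(\tilde y,\tilde x)\|^2\le4\eps^2$. The run uses at most
$4\lceil\sqrt B\,\rceil KT$ sampled gradients.
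\end{theorem}

We now specialize to the parameters of \citet{KX}. With $J=L_y+1$, they are
\begin{equation}\label{KXpar}
\begin{aligned}
r&=2\rho+\max\Big\{325J+12\sqrt{2JL_x},\ 54L_yJ+4\sqrt{3L_yJL_x}\Big\},\\
\alpha_x&=\min\Big\{\frac1{12(r+L_x+2L_y)},\ \frac{(r-\rho)^2}{24J(r+L_x)^2},\
\frac{r-\rho-2L_y}{2L_y(r+L_x)}\Big\},
\end{aligned}
\end{equation}
the dual step size $\alpha_y=\min\{\alpha_x,\frac1{40L_y},\frac1{4(2L_y+1)}\}$, which turns
out to equal $\alpha_x$, and
\begin{equation}\label{KXbeta}
\beta=\begin{cases}
\min\big\{\frac1{30},\frac1{30r},\frac{L_y}{20r\varpi}\big\},&\theta\le\frac12,\\[6pt]
c_0\min\Big\{\frac1r,\
\frac{\mu^2}{L_y}\big(\frac{\eps^2}r\big)^{2\theta-1},\
\big(\frac{\mu^2}{L_y}\big)^{\frac1{2\theta}}(\alpha_x\eps^2)^{\frac{2\theta-1}{2\theta}},\
\mu^{\frac1\theta}L_y^{\frac{\theta-1}\theta}
\big(\frac\eps r\big)^{\frac{2\theta-1}\theta}\Big\},&\theta>\frac12.
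\end{cases}
\end{equation}
Here $\varpi=\frac{4\Gamma}{r-\rho}\big[\alpha_y^{-2}+L_y^2+L_y^2(2+\frac{L_y}{r-\rho})^2\big]$,
and $c_0$ is a constant that they leave unspecified. With $\Lambda=L_x+L_y^2$, their
closed-form bounds can be written in terms of
\[
Q=\begin{cases}
\dfrac{L_y^2}{\eps^2}\max\Big\{\Lambda,\dfrac{\sqrt\Lambda}{\mu^2}\Big\},
&\theta\le\frac12,\\[12pt]
\max\bigg\{\dfrac{L_y^2\Lambda}{\eps^2},\
\dfrac{L_y^{2\theta+1}\Lambda^\theta}{\mu^2\eps^{4\theta}},\
\dfrac{\big(L_y^{1+\frac1{2\theta}}+L_y^2\big)\Lambda^{\frac{3\theta-1}{2\theta}}}
{\mu^{1/\theta}\eps^{(4\theta-1)/\theta}}\bigg\},&\theta>\frac12.
\end{cases}
\]
As they do, we ignore integer rounding in $\cO(\cdot)$ bounds. Rounding $K$ up costs at
most $T$ iterations and $\cO(B)$ samples.

\begin{corollary}[The theorem of Khan and Xu]\label{cor}
Let Assumptions~\ref{as:smooth} and~\ref{as:KL} hold, with $\rho=\cO(\min\{L_x,L_y\})$ and
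$\min\{L_x,L_y\}=\Omega(1)$. Choose $r$ and $\alpha_x$ by \eqref{KXpar}. Take their
$\alpha_y$, or any other value in $[\alpha_x,\frac1{40L_y}]$, and choose $\beta$ by
\eqref{KXbeta} with $c_0=\alpha_yL_y/51200$. Let $T=M=\lceil\sqrt{B/2}\,\rceil$, with $B$ and
$K$ as small as \eqref{budget} allows. Then the conclusions of Theorem~\ref{thm} hold.
Moreover:
\begin{enumerate}
\item[i.] As $\eps\to0$, both $KT$ and the online batch size $B$ are
$\cO(\eps^{-\max\{4\theta,2\}})$. The sample complexity is
$\cO(\sqrt N\eps^{-\max\{4\theta,2\}})$ for finite sums and
$\cO(\eps^{-\max\{6\theta,3\}})$ online.
\item[ii.] If $\alpha_y=\frac1{40L_y}$, then $KT=\cO(\Delta\Phi\,Q)$ and, online,
$B=\cO\big((\sigma_x^2/\Lambda+\sigma_y^2/L_y)Q\big)$, with hidden constants independent of
$L_x$, $L_y$ and $\mu$.
\end{enumerate}
\end{corollary}

\begin{remark}[Comparison with the original statement]\label{rem:compare}
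For $\alpha_y=\alpha_x$, the requirements \eqref{budget} agree, up to absolute constants,
with those reached in the proof of \citet{KX}. Corollary~\ref{cor}(i) is their theorem with
the problem constants absorbed into $\cO$ and $\Theta$.

They go on to evaluate these requirements as $KT=\cO(\Delta\Phi\,Q)$ and
$B=\Theta((\sigma_x^2+\sigma_y^2)Q/\Lambda)$. (For $\theta\le\frac12$, the factor $L_y^2$ in
$Q$ appears in their proof but is missing from their displayed $KT$.) That evaluation uses
$\alpha_y=\Theta(1/L_y)$ in some places and $\alpha_y=\Theta(\alpha_x)$ in others. For the
displayed value $\alpha_y=\alpha_x$, the bound $KT=\cO(\Delta\Phi\,Q)$ does not hold
uniformly in $L_x$: Appendix~\ref{app:ex} refutes it at $\theta=\frac12$ and at $\theta=1$.
Part~(ii) restores this bound by enlarging $\alpha_y$. This costs nothing for finite sums.
Online, it replaces $\sigma_y^2/\Lambda$ by $\sigma_y^2/L_y$ in $B$.

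Theorem~\ref{thm} also gives both closed forms at once if $\theta=1$ or $L_x=\cO(L_y^2)$.
Take $r=2\rho+20L_y$, $\alpha_x=\alpha_y=\frac1{12(r+L_x)}$ and
$\beta=\alpha_x\min\{\frac r{400},\frac1{200\Gamma}\}$. With $W=\max\{1,r\Gamma\}/\eps^2$,
condition \eqref{budget} asks for $KT=\cO(\Delta\Phi\,\Lambda W)$ and
$B=\cO((\sigma_x^2+\sigma_y^2)W)$, and $\Lambda W=\cO(Q)$ in these two cases. In the other
cases we do not claim that any tuning attains both closed forms online.
\end{remark}

\section{Concluding Remarks}
The analysis of smoothed descent--ascent under the K\L{} property can be carried out at the
iterates of the method. The one-step inequality (Lemma~\ref{lem:dec}) holds on every
sample path, for any gradient estimator, and without Assumption~\ref{as:KL}. Variance
reduction and the K\L{} inequality are each used once, when it is summed. We have not
revisited the composite nonsmooth problems of \citet[Section~3]{KX}, which they reduce to
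the smooth theorem with $L_x=\Theta(1/\eps)$. Remark~\ref{rem:compare} is relevant to that
reduction.

\appendix
\section{Proofs for the smooth case}
Throughout this appendix, Assumption~\ref{as:smooth} holds. Until the proof of
Corollary~\ref{cor} we also assume \eqref{steps}, so that
$\beta\le r\alpha_x/400\le1/4800$. We measure steps and gradients in the norms
\[
\|(a,b)\|_\alpha^2=\frac{\|a\|^2}{\alpha_x}+\frac{\|b\|^2}{\alpha_y},\qquad
\|(v,w)\|_*^2=\alpha_x\|v\|^2+\alpha_y\|w\|^2 .
\]
Each of $\alpha_xL_x$, $\alpha_xL_y$ and $\alpha_yL_y$ is at most $\frac1{12}$. Hence, for
feasible points, Assumption~\ref{as:smooth}(iii) gives
\begin{equation}\label{lip}
\begin{aligned}
&\EE\|\nabla f(x+a,y+b;\xi)-\nabla f(x,y;\xi)\|_*^2\\
&\qquad\le2\alpha_x\big(L_x^2\|a\|^2+L_y^2\|b\|^2\big)
+\alpha_yL_y^2\big(\|a\|^2+\|b\|^2\big)\le\tfrac1{48}\|(a,b)\|_\alpha^2 .
\end{aligned}
\end{equation}
The same bound holds for $\nabla F$.

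\subsection{Two standard estimates}

\begin{lemma}[Estimator error]\label{lem:spider}
Let $T=M$. Put $\nu=0$ for finite sums and
$\nu=(\alpha_x\sigma_x^2+\alpha_y\sigma_y^2)/B$ online. Then
\[
\sum_{t<KT}\EE\|G_t-\nabla F(x_t,y_t)\|_*^2\le
KT\nu+\frac1{48}\sum_{t<KT}\EE\|(x_{t+1}-x_t,\,y_{t+1}-y_t)\|_\alpha^2<\infty .
\]
\end{lemma}
\begin{proof}
Let $e_t=G_t-\nabla F(x_t,y_t)$. If $T$ divides $t$, then $\EE\|e_t\|_*^2\le\nu$. Otherwise,
given the past, $e_t-e_{t-1}$ is an average of $M$ independent centered gradient
differences. By \eqref{lip},
\[
\EE\|e_t\|_*^2\le\EE\|e_{t-1}\|_*^2
+\tfrac1{48M}\EE\|(x_t-x_{t-1},\,y_t-y_{t-1})\|_\alpha^2 .
\]
Unroll this recursion and sum over $t$. Each step is counted at most $T=M$ times. All
second moments are finite by induction, because projections and $\nabla F$ are Lipschitz.
\end{proof}

\begin{lemma}[Strong convexity]\label{lem:sc}
Let $(x,y)\in\cX\times\cY$, $z\in\mathbb R^{d_x}$ and
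$v\in\nabla_xF_r(x,y,z)+\cN_\cX(x)$. Then
\[
\tfrac r4\|x-x_r(y,z)\|^2\le F_r(x,y,z)-d_r(y,z)\le\tfrac1r\|v\|^2 .
\]
In particular, $\|x-x_r(y,z)\|\le\frac2r\|v\|$.
\end{lemma}
\begin{proof}
The function $F_r(\cdot,y,z)$ is strongly convex with modulus $r-\rho\ge r/2$, so
\begin{equation}\label{sc}
F_r(u,y,z)\ge F_r(x,y,z)+\ip v{u-x}+\tfrac r4\|u-x\|^2\qquad(u\in\cX).
\end{equation}
Minimizing over $u$ gives the upper bound. The lower bound is \eqref{sc} based at the point
$x_r(y,z)$, where $v=0$ is allowed.
\end{proof}

\subsection{One iteration}
Fix an iteration $(x,y,z)\mapsto(x',y',z')$ of \eqref{alg}, with estimator $G=(G_x,G_y)$.
Define
\begin{gather*}
a=x'-x,\qquad b=y'-y,\qquad c=x'-z,\\
v=\nabla_xF(x',y')-G_x+ra-a/\alpha_x,\qquad w=G_y-\nabla_yF(x',y')-b/\alpha_y .
\end{gather*}
The projections give $-a/\alpha_x-G_x-r(x-z)\in\cN_\cX(x')$ and
$G_y-b/\alpha_y\in\cN_\cY(y')$. Therefore
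\begin{equation}\label{incl}
v\in\nabla_xF_r(x',y',z)+\cN_\cX(x'),\qquad w\in-\nabla_yF(x',y')+\cN_\cY(y').
\end{equation}
The progress of the iteration and its estimation error are
\[
S=\|(a,b)\|_\alpha^2+\|(v,w)\|_*^2+r\beta\|c\|^2,\qquad E=\|G-\nabla F(x,y)\|_*^2 .
\]
Finally, let $\kappa=r\beta(1-\frac\beta2)\|c\|^2$. Since $z'=z+\beta c$, for all $u\in\cX$
and $\bar y\in\cY$,
\begin{equation}\label{shift}
F_r(u,\bar y,z')-F_r(u,\bar y,z)=-\kappa-r\beta\ip{u-x'}c .
\end{equation}

\begin{lemma}[Residuals]\label{lem:res}
$\ip va+\ip wb-\frac{r\beta}2\|c\|^2\le-\frac7{16}S+E$.
\end{lemma}
\begin{proof}
Let $e=(v+a/\alpha_x,\,w+b/\alpha_y)$. Expanding the square shows that the left side equals
$\frac12\|e\|_*^2-\frac12S$. By the definitions of $v$ and $w$, by \eqref{lip}, and since
$r\alpha_x\le\frac1{12}$,
\[
\|e\|_*\le\|G-\nabla F(x',y')\|_*+\|(ra,0)\|_*
\le\sqrt E+\big(\tfrac1{\sqrt{48}}+\tfrac1{12}\big)\|(a,b)\|_\alpha
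\le\sqrt E+\tfrac14\sqrt S .
\]
Thus $\frac12\|e\|_*^2\le E+\frac1{16}S$.
\end{proof}

The next lemma takes the place of the dual error bound.

\begin{lemma}[Proximal descent]\label{lem:p}
$p_r(z')-p_r(z)\le-\kappa+\frac{r\beta}4\|c\|^2
+4\beta\big(\gap(x',y')+\frac1r\|v\|^2\big)$.
\end{lemma}
\begin{proof}
Take any $\bar y\in\cY$ and let $u=x_r(\bar y,z)$. By \eqref{shift}, Young's inequality and
Lemma~\ref{lem:sc},
\begin{align*}
d_r(\bar y,z')\le F_r(u,\bar y,z')
&\le d_r(\bar y,z)+r\beta\|u-x'\|^2-\kappa+\tfrac{r\beta}4\|c\|^2\\
&\le(1-4\beta)\,d_r(\bar y,z)+4\beta F_r(x',\bar y,z)-\kappa+\tfrac{r\beta}4\|c\|^2 .
\end{align*}
Here $1-4\beta\ge0$ and $d_r(\bar y,z)\le p_r(z)$. Also, by \eqref{incl},
Lemma~\ref{lem:sc} and $d_r(y',z)\le p_r(z)$,
\[
F_r(x',\bar y,z)\le\gap(x',y')+F_r(x',y',z)\le\gap(x',y')+\tfrac1r\|v\|^2+p_r(z).
\]
Substitute these bounds and maximize over $\bar y$.
\end{proof}

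\begin{lemma}[Primal descent and dual ascent]\label{lem:d}
The change of $F_r-2d_r$ from $(x,y,z)$ to $(x',y',z')$ is at most
\[
\ip va+\ip wb+\kappa+L_y\|b\|\big(\|a\|+\tfrac12\|b\|\big)
+\tfrac4r\big(L_y\|b\|+r\beta\|c\|\big)\big(\|v\|+r\beta\|c\|\big).
\]
\end{lemma}
\begin{proof}
Let $\psi=F(\cdot,y')-F(\cdot,y)$ and $u=x_r(y',z')$. By \eqref{incl} and \eqref{sc}, we have
$F_r(x',y',z)-F_r(x,y',z)\le\ip va$. Using \eqref{shift} at $x'$ and at $u$, we obtain
\begin{align*}
F_r(x',y',z')-F_r(x,y,z)&\le-\kappa+\ip va+\psi(x),\\
d_r(y,z)-d_r(y',z')\le F_r(u,y,z)-F_r(u,y',z')&=\kappa+r\beta\ip{u-x'}c-\psi(u).
\end{align*}
Add twice the second line to the first. Since $\|\nabla\psi\|\le L_y\|b\|$ on $\cX$, the
change of $F_r-2d_r$ is at most
\[
\ip va+\kappa-\psi(x')+L_y\|b\|\|a\|+2\big(L_y\|b\|+r\beta\|c\|\big)\|u-x'\| .
\]
Smoothness of $F(x',\cdot)$ and the second inclusion in \eqref{incl} give
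\[
-\psi(x')\le-\ip{\nabla_yF(x',y')}b+\tfrac{L_y}2\|b\|^2\le\ip wb+\tfrac{L_y}2\|b\|^2 .
\]
Finally, $v-r\beta c\in\nabla_xF_r(x',y',z')+\cN_\cX(x')$, so Lemma~\ref{lem:sc} gives
$\|u-x'\|\le\frac2r(\|v\|+r\beta\|c\|)$.
\end{proof}

\begin{lemma}[Sufficient decrease]\label{lem:dec}
$\Phi_r(x',y',z')-\Phi_r(x,y,z)\le-\frac3{16}S+E+8\beta\gap(x',y')$.
\end{lemma}
\begin{proof}
Add twice Lemma~\ref{lem:p} to Lemma~\ref{lem:d}. The change of $\Phi_r$ is at most
\[
\ip va+\ip wb-\tfrac{r\beta}2\|c\|^2+8\beta\gap(x',y')+U_1+U_2,
\]
where
\begin{align*}
U_1&=\tfrac{r\beta^2}2\|c\|^2+\tfrac{8\beta}r\|v\|^2
+L_y\|b\|\big(\|a\|+\tfrac12\|b\|\big),\\
U_2&=\tfrac4r\big(L_y\|b\|+r\beta\|c\|\big)\big(\|v\|+r\beta\|c\|\big).
\end{align*}
Put $\hat a=\|a\|/\sqrt{\alpha_x}$, $\hat b=\|b\|/\sqrt{\alpha_y}$,
$\hat c=\sqrt{r\beta}\,\|c\|$ and $\hat v=\sqrt{\alpha_x}\,\|v\|$. Their squares sum to at
most $S$. The last condition in \eqref{steps} gives
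$L_y\|b\|\le\frac{r\sqrt{\alpha_x}}{20}\hat b$ and
$r\beta\|c\|\le\frac{r\sqrt{\alpha_x}}{20}\hat c$. With the other conditions, we get
\[
U_1\le\frac{\hat c^2}{9600}+\frac{\hat v^2}{50}+\frac{\hat b(\hat a+\hat b/2)}{40}
\le\frac S{40},\qquad
U_2\le\frac15(\hat b+\hat c)\Big(\hat v+\frac{\hat c}{240}\Big)\le\frac S5,
\]
using $(\hat b+\hat c)\hat v\le\frac12(\hat b^2+\hat c^2)+\hat v^2$ in the last step. So
$U_1+U_2\le S/4$, and Lemma~\ref{lem:res} finishes the proof.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm}]
Let $\delta=\eps^2/(256r)$ and $g=\gap(x',y')$. If $g>\delta$, then Assumption~\ref{as:KL}
and \eqref{incl} give
\[
g=g^{1-2\theta}g^{2\theta}\le g^{1-2\theta}\mu^{-2}\|w\|^2\le\Gamma\|w\|^2 .
\]
The last step uses $g\le\ell D_\cY$ when $\theta\le\frac12$, and $g>\delta$ when
$\theta>\frac12$. So $g\le\delta+\Gamma\|w\|^2$ always, and $200\beta\Gamma\le\alpha_y$
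yields $8\beta g\le8\beta\delta+S/24$.

Insert this in Lemma~\ref{lem:dec}, sum over $t<KT$, and use $\Phi_r\ge\underline F$. Then
take expectations and apply Lemma~\ref{lem:spider}. Write $S_t$ for the value of $S$ at
iteration $t$, which has finite mean by that lemma. Since
$\frac3{16}-\frac1{24}-\frac1{48}=\frac18$,
\[
\frac1{KT}\sum_{t<KT}\EE S_t\le8\Big(\frac{\Delta\Phi}{KT}+\nu+8\beta\delta\Big).
\]
By \eqref{incl} and $\beta/r\le\alpha_x\le\alpha_y$,
\[
R_x(x',y')^2+R_y(x',y')^2\le\|v-rc\|^2+\|w\|^2
\le2\|v\|^2+2r^2\|c\|^2+\|w\|^2\le\frac{2r}\beta S .
\]
Averaging over $t$ and using \eqref{budget}, we conclude that
\[
\EE\big[R_x(\tilde x,\tilde y)^2+R_y(\tilde x,\tilde y)^2\big]
\le\frac{16r\Delta\Phi}{\beta KT}+\frac{16r\nu}\beta+128r\delta
\le\frac{\eps^2}4+\frac{\eps^2}4+\frac{\eps^2}2=\eps^2 .
\]

Next, $d_r(y,\cdot)$ is the Moreau envelope of a closed $\rho$-weakly convex function, with
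$r>\rho$. Its gradient is therefore $\nabla_zd_r(y,z)=r(z-x_r(y,z))$
\citep[Lemma~2.2]{DD}. Lemma~\ref{lem:sc} with $z=x$ gives
$\|\nabla_zd_r(y,x)\|\le2R_x(x,y)$, which proves the second claim.

Finally, each of the $K$ epochs uses $B+2M(T-1)\le4T^2$ sampled gradients, and
$T\le\lceil\sqrt B\,\rceil$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We check the hypotheses of Theorem~\ref{thm}. From \eqref{KXpar} we have $r\ge2\rho$ and
$r\ge325J+\sqrt{288JL_x}$, so
\[
r^2\ge325Jr+288JL_x\ge288J(r+L_x+2L_y).
\]
Together with $r-\rho\ge r/2\ge4L_y$, this shows that the second and third entries defining
$\alpha_x$ are at least $1/(r+L_x)$. Hence
\[
\alpha_x=\frac1{12(r+L_x+2L_y)}\le\frac1{3900J},\qquad r^2\alpha_x\ge24J .
\]
In particular, the dual step size of Khan and Xu equals $\alpha_x$. As
$\alpha_yL_y^2\le L_y/40$ and $r\beta\le1/30$, all of \eqref{steps} holds.

For $\theta\le\frac12$ we have $r\varpi\ge4\Gamma/\alpha_y^2$, so
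$\beta\Gamma\le L_y\alpha_y^2/80\le\alpha_y/200$. For $\theta>\frac12$, the second entry in
\eqref{KXbeta} gives $\beta\Gamma\le256c_0/L_y=\alpha_y/200$. Thus Theorem~\ref{thm}
applies.

It remains to evaluate \eqref{budget}. For (i), $\beta$ does not depend on $\eps$ if
$\theta\le\frac12$, and $\beta=\Theta(\eps^{4\theta-2})$ otherwise. For (ii), we have
$r=\Theta(L_y\sqrt\Lambda)$ and $\alpha_x=\Theta(1/\Lambda)$, the constant $c_0$ is absolute,
and $r\varpi=\Theta(L_y^2\Gamma)$. Substituting these in \eqref{KXbeta} gives
$r/(\beta\eps^2)=\cO(Q)$.
\end{proof}

\section{Examples on the dependence on $L_x$}\label{app:ex}
This appendix justifies the correction in Remark~\ref{rem:compare}. The proofs above do not
use it. Fix $\rho=L_y=1$, $\ell=D_\cY=2$, $\mu=\frac12$ and $L_x\ge1$. Take $r$ and
$\alpha:=\alpha_x=\alpha_y$ from \eqref{KXpar}, so that $r=\Theta(\sqrt{L_x})$ and
$\alpha=\Theta(1/L_x)$. Both instances below have $f=F$, so all estimators are exact.

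\begin{proposition}\label{prop}
With these constants, there are instances satisfying Assumptions~\ref{as:smooth}
and~\ref{as:KL}, and initial points, as follows.
\begin{enumerate}
\item[i.] For any $\theta,\beta\in(0,1]$ and $\eps\in(0,\frac12]$, there is one with
$\Delta\Phi=1$ whose output is not $\eps$-GS unless $KT>r/(8\beta\eps^2)$.
\item[ii.] For $\theta=1$ and any sufficiently small $\beta>0$, there is one with
$R_x(x_t,y_t)^2\ge\beta/(2\alpha)$ for all $t$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\cX=[0,\infty)$, $\cY=[-1,1]$, $F(x,y)=2\eps x$ and $x_0=z_0=1/(2\eps)$. Then
$\gap=0$, $p_r=d_r$, $\underline F=0$ and $\Delta\Phi=1$. If $x_t\ge z_t-2\eps/r$, then
\[
x_{t+1}\ge(1-\alpha r)x_t+\alpha rz_t-2\alpha\eps\ge z_t-2\eps/r .
\]
It follows that $z_{t+1}\ge z_t-2\beta\eps/r$ and $x_{t+1}\ge z_{t+1}-2\eps/r$. By
induction, $x_{t+1}\ge\frac1{2\eps}-\frac{2\eps}r(1+\beta t)$, which is positive for
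$t\le r/(8\beta\eps^2)$. At all these iterates $R_x=2\eps$.

(ii) Identify $\mathbb R^2$ with $\mathbb C$, let $\cX=\cY$ be the closed unit disc, and put
\[
F(x,y)=-\tfrac q2|x|^2+\gamma\ip xy,\qquad q,\gamma\in(0,1].
\]
Assumption~\ref{as:smooth} holds. Since $F$ is linear in $y$, we have $\gap\le D_\cY R_y$,
which is Assumption~\ref{as:KL}. We choose $q$ and $\gamma$ so that the iterates rotate
forever.

Define $s$ by $1/s=-\frac12-\mathrm i\sqrt r/\beta$. Then $\lambda=1+s$ has modulus one,
$\operatorname{Re}s<0$ and $|s|\le\beta/\sqrt r$. Set $y_0=1$, $x_0=s/(\alpha\gamma)$ and
$z_0=\beta\lambda x_0/(s+\beta)$. Without projections, the sequence
$\lambda^t(x_0,y_0,z_0)$ satisfies the $y$- and $z$-updates in \eqref{alg}. It satisfies the
$x$-update exactly when
\[
q-\frac{\alpha\gamma^2}s=\frac s\alpha+\frac{r(1-\beta)}{1+\beta/s}.
\]
The left side is $q+\frac12\alpha\gamma^2+\mathrm i\sqrt r\,\alpha\gamma^2/\beta$, so this
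equation determines real numbers $q$ and $\gamma^2$. As $\beta\to0$, the right side tends
to $\frac r{1+r}(1+\mathrm i\sqrt r)$. Hence $q$ and $\alpha\gamma^2/\beta$ both tend to
$\frac r{1+r}\in(\frac12,1)$.

For small $\beta$ we therefore have $q,\gamma\in(0,1)$ and $\gamma^2\ge\beta/(2\alpha)$,
while $|x_0|$ and $|z_0|$ are $\cO(\sqrt\beta)$. The projections then change nothing, and
$x_t$ lies in the interior of $\cX$. Since $\operatorname{Re}x_0<0$, we get
$R_x(x_t,y_t)=|\gamma-qx_0|\ge\gamma$ for every $t$.
\end{proof}

For $\theta=\frac12$, formula \eqref{KXbeta} gives $\beta=\cO(\alpha^2)$. Part~(i) then
forces $KT=\Omega(L_x^{5/2}\eps^{-2})$, whereas $\Delta\Phi\,Q=\cO(L_x\eps^{-2})$. For
$\theta=1$ and small $\eps$, part~(ii) shows that $c_0$ must be chosen so that
$\beta\le2\alpha\eps^2$. Part~(i) then forces $KT=\Omega(L_x^{3/2}\eps^{-4})$, whereas
$\Delta\Phi\,Q=\cO(L_x\eps^{-4})$. So with $\alpha_y=\alpha_x$, neither branch of the
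closed-form bound holds uniformly in $L_x$.

\end{document}
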